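# The Optimal Latency of Differentially Private Federated Learning under Arbitrary Inter-cell Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many uplink slots differentially private federated learning needs in a wireless network with an arbitrary interference pattern. For regularized smooth convex losses with condition number $\kappa$, in high dimension and at high accuracy, the answer is $\chi+H\sqrt\kappa$. Here $\chi$ is the number of slots needed to hear every user once. The index $H\in[1,6\sqrt\chi]$ is defined by semidefinite programs and measures how fast the network can estimate a sum. The lower bound holds for all private protocols, with adaptive scheduling, unlimited local computation and unlimited message length. The matching algorithm is an accelerated method with memory at every time scale. It also attains the optimal privacy error up to logarithms. For cellular networks with bounded reuse factor, we evaluate $H$ and obtain an explicit near-optimal scheduler.

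## I. Introduction

In wireless Federated Learning (FL), interference decides which users can report together, and Differential Privacy (DP) limits what they may report. Resource allocation for wireless FL was studied in [2], and its delay under DP constraints in [3]. Tavangaran et al. [1] added multiple base stations and inter-cell interference. They bounded the optimality gap of noisy gradient descent on a fixed set of users and reduced this bound by heuristic scheduling. Their work leads to a basic question: over all schedulers and all learning algorithms, how fast can a given network learn privately?

Several parts of this question have been studied. The optimal accuracy of private FL with an untrusted server is known [4], [5], but [5] leaves open a lower bound on the number of rounds of private algorithms. The bound of order $\sqrt\kappa$ rounds in [6] assumes that iterates lie in certain linear spans. The unconditional bounds in [6] and [7] concern one round, and both papers ask for multi-round versions.

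Without privacy, if one of $n$ users reports per slot, the gradient and proximal oracle complexity is $n+\sqrt{n\kappa}$ up to logarithms [8], [9]. Caps on the number of users per round are treated in [9] and, with lower bounds for zero-respecting algorithms, in [10]. Interference, however, restricts *which* users can transmit together as well as how many. We know of no published tight result for smooth strongly convex learning under general constraints of this kind, even for non-private gradient methods.

We answer the question for every interference pattern and for unequal dataset sizes. We define an aggregation index $H$ and show that the optimal latency is $\chi+H\sqrt\kappa$ up to logarithms (Theorem 1). For comparison, accelerated gradient descent with complete aggregation uses about $\chi\sqrt\kappa$ slots. We then evaluate $H$ for cellular networks (Theorem 2). We also exhibit two networks with equal throughput whose latencies differ polynomially.

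Our algorithm builds on negative momentum [9], nested variance reduction [11] and randomized debiasing [12]. Its new feature is that both sequences of Nesterov's method [13] are damped at all dyadic time scales. The estimation problem behind $H$ is related to the worst-case analysis of sampling in [14].

The converse turns a dual solution of that estimation problem into a secret-sharing scheme that convex losses can carry. We embed it in a chain of the type used in [6], [8], [13]. We then adapt the direct-product argument of Viola and Wigderson for multiparty pointer jumping [15]. Multiparty communication was used earlier to prove limits of secret sharing in [16].

*Notation:* Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$. We put $\ell=1+\log_2 n$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. System Model

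### A. Differential Privacy Model

**Definition 1.** A mechanism $\mathfrak M$ is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if $\mathrm D_a(\mathfrak M(X)\|\mathfrak M(X'))\le\rho a$ for all Rényi orders $a>1$ and all databases $X,X'$ that differ in one sample.

We use three facts from [17].

- Adding $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ to a query of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- The parameters add under adaptive composition.
- If $X,X'$ differ in $k$ samples, then $\mathrm{KL}(\mathfrak M(X)\|\mathfrak M(X'))\le\rho k^2$.

### B. Federated Learning Model

User $i\in[n]$ holds $K_i\ge1$ samples. Let $K=\sum_iK_i$, $\omega_i=K_i/K$ and $\omega=\min_i\omega_i$. The global loss on $\mathbb R^d$ is
$$f(\mathbf w)=\sum_if_i(\mathbf w)+\frac\mu2\|\mathbf w\|^2,\qquad f_i(\mathbf w)=\frac1K\sum_{k=1}^{K_i}l(\mathbf w,x_{i,k}),$$
with minimizer $\mathbf w^*$.

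A *network* is a family $\mathcal F$ of sets of users that can transmit in the same slot. It contains all singletons and is closed under taking subsets. Let $\mathcal F_s$ be the family of unions of $s$ members of $\mathcal F$, with $\mathcal F_0=\{\emptyset\}$. Let $\chi$ be the least $s$ with $[n]\in\mathcal F_s$.

In each slot of a *protocol*, the main server selects a set in $\mathcal F$ using the transcript so far. Each selected user draws a message from an arbitrary law that depends on its data and the transcript. Private memory is covered, since it can be integrated out. As in [1], the downlink and backhaul are unconstrained. The server's randomness is part of the transcript, and the output $\hat{\mathbf w}$ is a function of the transcript.

A protocol is *private* if its transcript is $\rho$-zCDP, where $0<\rho\le1$. The *latency* $T^*(\alpha)$ is the least number of slots in which a private protocol guarantees
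$$\mathbb Ef(\hat{\mathbf w})-f(\mathbf w^*)\le\alpha\,G^2/\mu\tag{1}$$
for all data that satisfy the following assumption.

**Assumption 1.** A sample may carry any loss $l(\cdot,x)$ that is convex, $G$-Lipschitz and $L$-smooth. The condition number is $\kappa=L/\mu\ge2$.

## III. Convergence Analysis

We exclude the case in which one user holds most of the data.

**Assumption 2.** $\omega_i\le1/2$ for all $i$.

**Definition 2.** The *aggregation error* and the *aggregation index* of a network are
$$V(s)=\max_{\sum_i\|\mathbf v_i\|^2/\omega_i\le1}\ \min_{S\in\mathcal F_s}\operatorname{dist}^2\Big(\sum_i\mathbf v_i,\ \operatorname{span}\{\mathbf v_i:i\in S\}\Big),$$
$$H=\max_{s\ge0}\,(s+1)\sqrt{V(s)},$$
where $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^n$.

The function $V$ is nonincreasing, with $V(0)=1$ and $V(\chi)=0$. With $\mathbf W=\operatorname{diag}(\sqrt{\omega_i})$, it has the dual form
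$$V(s)=\inf_{\boldsymbol\theta}\ \lambda_{\max}\big(\mathbf W\,\mathbb E[(\boldsymbol\theta-\mathbf 1)(\boldsymbol\theta-\mathbf 1)^\intercal]\,\mathbf W\big),\tag{2}$$
where $\boldsymbol\theta\in\mathbb R^n$ is random, takes finitely many values, and always has support in $\mathcal F_s$. To see this, note that the Gram matrices of the vectors $\mathbf v_i/\sqrt{\omega_i}$ form the compact convex set of positive semidefinite matrices of trace at most one. The quantity $\mathbb E\|\sum_i(\theta_i-1)\mathbf v_i\|^2$ is bilinear in this matrix and the law of $\boldsymbol\theta$. Hence the minimax theorem [18] gives (2).

Thus $H$ is the best constant for which a sum can be estimated linearly from $s$ slots with root mean square error $H/(s+1)$, for every $s$. We also define the noise floor
$$P=\frac{dn}{\rho K^2}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\mathcal F$ be any network, and let $0<\alpha\le c\,\omega\min\{\omega,1/\kappa\}$.*

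*(a) If $\alpha\ge C\ell^3\ln(1/\alpha)\,P$, then*
$$T^*(\alpha)\le C\ell^2\,(\chi+H\sqrt\kappa)\ln(1/\alpha).$$
*Algorithm 1 attains this bound, and each of its messages is one vector in $\mathbb R^d$.*

*(b) If $d\ge Cn\kappa^3\ln(\kappa K)$, then*
$$T^*(\alpha)\ge\frac{c\,(\chi+H\sqrt\kappa)}{\ell\ln\kappa},$$
*and $T^*(\alpha)=\infty$ when $\alpha<cP$.*

*Proof.* See Appendices A–C. ∎

The dimension condition is only logarithmic in $K$. Hence, for given proportions $\omega_i$, both parts apply together with datasets of polynomial size. In this regime, up to logarithms, privacy determines the attainable accuracy and the network determines the time needed to reach it.

The latency bound in (b) uses privacy only to bound the divergence of the transcript from a fixed law. It therefore also holds for non-private protocols whose fixed-length uplink messages total $b\ge n$ bits, with $b$ in place of $K$ in the dimension condition.

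## IV. Learning over Wireless Channels with Inter-cell Interference

In the model of [1], user $i$ is served by a base station $b(i)$, and each cell has $R$ resource blocks. A set of users belongs to $\mathcal F$ if they can be given blocks, distinct within each cell, and powers $p_i\le P_{\max}$ such that
$$\frac{p_ih_{b(i),i}}{N_0+\sum_jp_jh_{b(i),j}}\ge\beta$$
for each of them. The sum runs over the other users on the block of $i$. Here $N_0$ is the noise power and $\beta$ is the threshold for the required rate. Theorem 1 applies to every realization of the gains $h_{b,i}$ for which each user can be served alone.

The network has *reuse factor* $Q$ if its cells can be colored with $Q$ colors so that any choice of at most $R$ users from each cell of one color is feasible. For example, consider a hexagonal layout in which gains are at most a constant times distance$^{-3}$ and every user has signal-to-noise ratio at least $2\beta$ at full power. The interference from a sufficiently sparse sublattice of cells is then below $N_0$, so $Q$ is bounded independently of the number of cells.

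**Theorem 2.** *Every network satisfies*
$$\max\{1,\ \chi\sqrt{\omega/2}/\ell\}\le H\le6\sqrt\chi.\tag{3}$$
*Suppose that the reuse factor is $Q$. Let $U$ be the largest number of users in a cell, and put*
$$h=1+\max_{\text{cells }\mathcal U}\ \frac1R\sum_{i\in\mathcal U}\sqrt{K_i/K}.$$
*Then $\lceil U/R\rceil\le\chi\le Q\lceil U/R\rceil$ and $h/(4\ell)\le H\le6Qh$.*

*Proof.* See Appendix D. ∎

The proof gives an explicit scheduler. Cells sample independently, and user $i$ is selected with probability proportional to $\sqrt{K_i}$, capped at one.

## V. Algorithm Design

### A. Scheduler

The estimators in (2) may be biased. We first remove the bias.

**Lemma 1.** *For each integer $s\ge1$ there is a random $\boldsymbol\theta$ with $\mathbb E\boldsymbol\theta=\mathbf 1$ whose support can be served in at most $4s$ slots on average, and such that, for all vectors $\mathbf v_i$,*
$$\mathbb E\Big\|\sum_i(\theta_i-1)\mathbf v_i\Big\|^2\le\frac{27H^2}{s^2}\sum_i\frac{\|\mathbf v_i\|^2}{\omega_i}.$$

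*Proof.* Let $k\ge0$ be the least integer with $2^ks\ge\chi$, and put $\boldsymbol\theta^{(k)}=\mathbf 1$. For $j<k$, use (2) to choose $\boldsymbol\theta^{(j)}$ with support in $\mathcal F_{2^js}$ and eigenvalue at most $H^2/(2^js)^2$. With independent $\zeta_j\sim\mathrm{Bernoulli}(3^{-j})$, set
$$\boldsymbol\theta=\boldsymbol\theta^{(0)}+\sum_{j=1}^k3^j\zeta_j(\boldsymbol\theta^{(j)}-\boldsymbol\theta^{(j-1)}).$$
Given the $\boldsymbol\theta^{(j)}$, the mean is $\mathbf 1$ and the summands are independent. The variance factor is therefore at most $\sum_{j\ge1}3^j(3H/(2^js))^2=27H^2/s^2$. The expected number of slots is at most $s+\frac32s\sum_{j\ge1}(2/3)^j=4s$. ∎

### B. Learning Procedure and DP Noise

Let $J$ be the least integer with $2^J>\chi$, so that $1\le J\le\ell$. Put
$$\tau=\frac1{100(\chi+JH\sqrt\kappa)},\qquad \pi_j=\frac{2^{-j}}{2J}\ \ (1\le j\le J),\qquad \pi_0=1-\sum_{j\ge1}\pi_j.$$
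Let $I$ be the least multiple of $2^J$ that is at least $(8/\tau)\ln(8/\alpha)$. For an iteration $t$, write $t_j=2^j\lfloor t/2^j\rfloor$.

**Algorithm 1** (private acceleration with multiscale memory). Set $\mathbf y_0=\mathbf z_0=\mathbf 0$. For $t=0,\dots,I-1$:

1. Compute $\bar{\mathbf y}=\sum_j\pi_j\mathbf y_{t_j}$, $\bar{\mathbf z}=\sum_j\pi_j\mathbf z_{t_j}$ and $\mathbf x_t=(1-\tau)\bar{\mathbf y}+\tau\bar{\mathbf z}$. Put $\mathbf a_0=\mathbf x_t$ and $\mathbf a_j=\mathbf y_{t_j}$ for $j\ge1$.
2. For each $0\le j<J$ with $2^j\mid t$, take a fresh $\boldsymbol\theta$ from Lemma 1 with $s=2^j$. Schedule its support and set
$$\mathbf g_j=\sum_i\theta_i\big(\nabla f_i(\mathbf a_j)-\nabla f_i(\mathbf a_{j+1})+\mathbf n_i\big).$$
3. If $2^J\mid t$, schedule all users and set $\mathbf g_J=\sum_i(\nabla f_i(\mathbf a_J)+\mathbf n_i)$. Each $\mathbf g_j$ that was not recomputed keeps its value.
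4. With $\mathbf g=\mu\mathbf x_t+\sum_j\mathbf g_j$, set
$$\mathbf z_{t+1}=\frac{\bar{\mathbf z}+\tau\mathbf x_t-\tau\mathbf g/\mu}{1+\tau},\qquad\mathbf y_{t+1}=(1-\tau)\bar{\mathbf y}+\tau\mathbf z_{t+1}.$$

The output is $\mathbf y_I$.

At level $j$, each user adds fresh noise $\mathbf n_i\sim\mathcal N(\mathbf 0,\sigma_j^2\mathbf I)$, where
$$\sigma_j^2=\frac{\Delta_j^2JI}{2^j\rho},\qquad\Delta_j=\frac{2L\|\mathbf a_j-\mathbf a_{j+1}\|}K\ \ (j<J),\qquad\Delta_J=\frac{2G}K.\tag{4}$$
A level-$j$ message has sensitivity at most $\Delta_j$, and a user sends at most $I/2^j$ of them. Each of the $J+1$ levels thus costs at most $\rho/(2J)$, so the algorithm is private.

The vectors $\boldsymbol\theta$ do not depend on the data, and they require at most $5JI$ slots on average. We draw them in advance, conditioned on requiring at most $10JI$ slots.

## VI. Examples

In this section all datasets have equal size, and latencies are stated up to logarithms in the regime of Theorem 1.

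*One cell.* With $R\le n$ blocks, the latency is $n/R+\sqrt\kappa+\sqrt{n\kappa}/R$. This is the mini-batch rate of [9], which is therefore optimal among all private protocols.

*Many cells.* With $N$ cells of $U\ge R$ users and bounded $Q$, the latency is
$$\frac UR+\sqrt\kappa\Big(1+\frac1R\sqrt{\frac UN}\Big).$$
Once $N\ge U/R^2$, this is $U/R+\sqrt\kappa$. The shortage of spectrum is then only an additive cost.

*Equal throughput, different latency.* Label $n=m^2$ users by the entries of an $m\times m$ array. In network A, a slot can serve any one row. In network B, it can serve any one row or any one column. Both arise in Section IV with one user per cell, $R=1$, and cross gains that are zero or large. Both serve $m$ users per slot and have $\chi=m$.

In A, give every user of row $j$ the vector $\mathbf e_j/n$, with $\mathbf e_j$ orthonormal. This shows that $V(s)\ge(m-s)/m^2$, so $H\ge\sqrt{m/8}$.

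In B, draw $s$ rows and $s$ columns uniformly and independently. Let $a_j$ and $b_k$ be $m/s$ times the multiplicities of row $j$ and column $k$, and use the signed weights $\theta_{jk}=1-(1-a_j)(1-b_k)$. The matrix in (2) is $\operatorname{Cov}(\mathbf a)\otimes\operatorname{Cov}(\mathbf b)/m^2\preceq s^{-2}\mathbf I$. Hence $V(2s)\le s^{-2}$ and $H\le4$.

The latency is therefore $m+\sqrt{m\kappa}$ in A and $m+\sqrt\kappa$ in B.

## VII. Conclusion

Two numbers, $\chi$ and $H$, describe up to logarithms how any interference pattern affects the latency of private smooth convex learning. The result has three limitations. It concerns zCDP and high accuracy. The converse needs high dimension and general convex losses. Finally, we give no efficient way to compute the scheduler for an arbitrary network, although it is explicit when the reuse factor is bounded.

## Appendix

### A. Proof of Theorem 1(a)

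The bound $10JI$ on the number of slots has the claimed order. The event on which we condition has probability at least $1/2$. It therefore suffices to prove a gap of $\alpha G^2/(2\mu)$ without conditioning. Define
$$Y_t=f(\mathbf y_t)-f(\mathbf w^*),\quad Z_t=\tfrac\mu2\|\mathbf z_t-\mathbf w^*\|^2,\quad\Psi_t=\mathbb E[Y_t+(1+\tau)Z_t].$$

*Step 1: One iteration.* Fix $t$, and write $\mathbf x=\mathbf x_t$ and $\mathbf z^+=\mathbf z_{t+1}$. Put
$$D_j=f(\mathbf y_{t_j})-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf y_{t_j}-\mathbf x\rangle\ge0.$$
Let $\mathbf e_j$ be $\mathbf g_j$ minus its conditional mean at the start of iteration $t_j$. These means telescope, so $\mathbf g=\nabla f(\mathbf x)+\sum_j\mathbf e_j$.

Since $f$ is $2L$-smooth and $\mathbf y_{t+1}-\mathbf x=\tau(\mathbf z^+-\bar{\mathbf z})$,
$$f(\mathbf y_{t+1})\le(1-\tau)\sum_j\pi_j[f(\mathbf y_{t_j})-D_j]+\tau[f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf z^+-\mathbf x\rangle]+L\tau^2\|\mathbf z^+-\bar{\mathbf z}\|^2.$$
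By strong convexity, the second bracket is at most
$$f(\mathbf w^*)-\tfrac\mu2\|\mathbf x-\mathbf w^*\|^2+\langle\nabla f(\mathbf x),\mathbf z^+-\mathbf w^*\rangle.$$
The update reads $\tau\mathbf g=\tau\mu(\mathbf x-\mathbf z^+)+\mu\sum_j\pi_j(\mathbf z_{t_j}-\mathbf z^+)$. Expanding squares gives
$$\tau\langle\mathbf g,\mathbf z^+-\mathbf w^*\rangle\le\tfrac{\tau\mu}2\|\mathbf x-\mathbf w^*\|^2-(1+\tau)Z_{t+1}+\sum_j\pi_j\big[Z_{t_j}-\tfrac\mu2\|\mathbf z^+-\mathbf z_{t_j}\|^2\big].$$
Combining these inequalities with $L\tau^2\le\mu/4$ and Jensen's inequality, we obtain
$$Y_{t+1}+(1+\tau)Z_{t+1}\le\sum_j\pi_j\big[(1-\tau)(Y_{t_j}-D_j)+Z_{t_j}-\tfrac\mu4\|\mathbf z^+-\mathbf z_{t_j}\|^2\big]-\tau\sum_j\langle\mathbf e_j,\mathbf z^+-\mathbf w^*\rangle.$$

Although $\mathbf e_j$ is reused, it is drawn after $\mathbf z_{t_j}$ is fixed. Hence $\mathbb E\langle\mathbf e_j,\mathbf z_{t_j}-\mathbf w^*\rangle=0$. Young's inequality for $\langle\mathbf e_j,\mathbf z^+-\mathbf z_{t_j}\rangle$ now yields
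$$\Psi_{t+1}\le\frac{\sum_j\pi_j\Psi_{t_j}}{1+\tau}-(1-\tau)\sum_j\pi_j\mathbb ED_j+\sum_j\frac{\tau^2\,\mathbb E\|\mathbf e_j\|^2}{\mu\tilde\pi_j},\tag{5}$$
where $\tilde\pi_j=2^{-j}/(2J)\le\pi_j$ for $0\le j\le J$.

*Step 2: Sampling error.* The second moment of $\mathbf e_j$ is the sum of a sampling part and a DP noise part $N_j$. The sampling part vanishes for $j=J$. Each $f_i$ is convex and $\omega_iL$-smooth, so
$$\sum_i\|\nabla f_i(\mathbf a_j)-\nabla f_i(\mathbf x)\|^2/\omega_i\le2LD_j.$$
By Lemma 1, the sampling part for $j<J$ is at most $108LH^24^{-j}\,\mathbb E[D_j+D_{j+1}]$. These parts contribute to (5) at most
$$432\,\kappa H^2J^2\tau^2\sum_{j<J}\tilde\pi_j\mathbb E[D_j+D_{j+1}]\le0.13\sum_j\pi_j\mathbb ED_j.$$
The negative term in (5) absorbs this amount. Thus
$$\Psi_{t+1}\le\frac{\sum_j\pi_j\Psi_{t_j}}{1+\tau}+\sum_j\frac{\tau^2N_j}{\mu\tilde\pi_j}.\tag{6}$$

*Step 3: DP noise.* Put
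$$B_t=\frac{G^2}\mu\Big(2e^{-\tau t/8}+\frac\alpha4\Big),\qquad r_t=\sqrt{2B_t/\mu},$$
and write $\|\cdot\|_{L^2}$ for the root mean square norm. We prove by induction that
$$\Psi_t\le B_t,\qquad\|\mathbf y_t-\mathbf y_{t-1}\|_{L^2}\le8\tau r_t,\tag{7}$$
with $\mathbf y_{-1}=\mathbf 0$. The base case follows from $Z_0\le Y_0\le G^2/(2\mu)$.

Assume (7) up to $t$, and let $B=B_{t+1}$ and $r=r_{t+1}$. Since $\tau2^J\le1/50$, we have $r_{t'}\le1.01r$ for $t'\ge t_J$. Thus, in $L^2$, the iterates with indices in $[t_J,t]$ lie within $1.01r$ of $\mathbf w^*$, and consecutive $\mathbf y$'s differ by at most $9\tau r$. As $\sum_{j\ge1}\pi_j2^j=1/2$,
$$\|\bar{\mathbf y}-\mathbf y_t\|_{L^2}\le4.5\tau r,\quad\|\mathbf x_t-\mathbf y_t\|_{L^2}\le7\tau r,\quad\|\mathbf a_j-\mathbf a_{j+1}\|_{L^2}\le16\cdot2^j\tau r.\tag{8}$$

The first term of (6) is at most
$$\frac B{1+\tau}\sum_j\pi_je^{\tau2^j/8}\le\frac{1+3\tau/8}{1+\tau}B\le(1-\tau/2)B.$$
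Note that $\tau I\le9\ln(8/\alpha)$. By (4), the noise term with $j=J$ equals $8\tau(\tau I)J^2PG^2/\mu$. By the hypothesis on $P$, this is at most $\tau B/4$.

For $j<J$, we have $2^j\le\chi$. Lemma 1 and (3) then give
$$\mathbb E\theta_i^2\le1+\frac{27H^2}{4^j\omega}\le\frac{9\ell^2H^2}{4^j\omega}.$$
Moreover, $N_j=d\,\mathbb E\sigma_j^2\sum_i\mathbb E\theta_i^2$. Using (4), (8) and $\tau^2J^2H^2\kappa\le1$, we get
$$\sum_{j<J}\frac{\tau^2N_j}{\mu\tilde\pi_j}\le C\tau B\,(\tau I)\,\ell^3P\,\frac\kappa\omega\le\frac{\tau B}4.$$
The last step uses the hypothesis on $P$ and $\alpha\le\omega/\kappa$.

Therefore $\Psi_{t+1}\le B$. This and (8) give
$$\|\mathbf y_{t+1}-\mathbf y_t\|_{L^2}\le4.5\tau r+\tau\|\mathbf z_{t+1}-\bar{\mathbf y}\|_{L^2}\le8\tau r,$$
which completes the induction. Finally, $B_I\le\alpha G^2/(2\mu)$. ∎

### B. A Pointer-Jumping Lemma

Let $\mathcal C$ be a finite set. For $a\in[m]$, a random table $X_a$ has one entry for each node $u\in\mathcal C^{a-1}$. All entries of all tables are independent. The entry at $u$ determines a *secret* $\mathbf c(u)\in\mathcal C$ and a *view* $Y(u)$, and we assume
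$$\mathbb E\max_{\mathbf c}\Pr\big(\mathbf c(u)=\mathbf c\mid Y(u)\big)\le\delta.$$
The *path* is defined by $\mathbf c_a=\mathbf c(\mathbf c_1,\dots,\mathbf c_{a-1})$.

Players $1,\dots,m$ speak in order. Player $a$ sees the earlier messages, all tables except $X_a$, and the views of $X_a$. Its message law has mass at most one, and missing mass counts as failure. This law is bounded by $e^B\nu_a$, where $B>0$ and $\nu_a$ is a probability law that depends only on the earlier messages.

**Lemma 2.** *Any function of the messages equals $\mathbf c_m$ with probability at most $e\,m\lceil Bm\rceil\delta$.*

*Proof.* Fix an integer $r\ge1$. Consider the game with only the players and tables $a,\dots,m$. The goal is to guess the last secrets of all the paths that start at $k$ given distinct nodes of $\mathcal C^{a-1}$. We claim that, for all $k$ and $B$, the success probability is at most
$$e^{B(m-a)/r}g_a^k,\qquad g_a=(1+(m-a)r)\delta.$$
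For $a=m$, this follows from the independence of the entries.

Let $a<m$. Condition on the views $y$ of $X_a$, and let $p(y)$ be the conditional success probability. Let $\delta_u(y)$ be the largest posterior probability of a secret at $u$.

Draw $r$ independent copies of $X_a$ given $y$. Use common later tables and a common message of player $a$, and continue the game independently for each copy. By Jensen's inequality, all $r$ continuations succeed with probability at least $p(y)^r$.

Replace the law of the common message by $e^B\nu_a$, and then fix this message and the copies. The continuations form a single game for players $a+1,\dots,m$ with parameter $rB$. Its starting nodes are the $k'$ distinct children selected by the copies. By induction,
$$p(y)^r\le e^{B}e^{B(m-a-1)}\,\mathbb E\big[g_{a+1}^{k'}\mid y\big].$$

Expose the children one at a time. A new child of $u$ contributes a factor $g_{a+1}$. A repeated child contributes a factor one, and has conditional probability at most $r\delta_u(y)$. Hence
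$$\mathbb E\big[g_{a+1}^{k'}\mid y\big]\le\prod_u\big(g_{a+1}+r\delta_u(y)\big)^r,$$
where $u$ runs over the $k$ starting nodes. Taking $r$th roots and averaging over the independent views proves the claim. The lemma is the case $a=k=1$ with $r=\lceil Bm\rceil$. ∎

### C. Proof of Theorem 1(b)

Fix a private protocol with $T$ slots that satisfies (1).

*Step 1: The term $\chi$ and the noise floor.* Run the protocol on zero losses. Suppose that some user $i$ is scheduled with probability less than $1/2$. Give all its samples the loss $\pm G\langle\mathbf u,\mathbf w\rangle$, with one random sign and a fixed unit vector $\mathbf u$. Runs that never schedule $i$ are unaffected, so the average gap is at least $\omega_i^2G^2/(4\mu)$. This contradicts (1). Hence $\lfloor\ell\rfloor$ independent runs cover all users with positive probability, and
$$T\ge\chi/\ell.\tag{9}$$

The floor follows from a standard packing argument. Draw $\mathbf u$ uniformly from a set of at least $e^{d/8}$ unit vectors with pairwise distances at least one. Give each user
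$$k=\min\big\{\omega K,\ \lfloor\sqrt{d/(32n\rho)}\rfloor\big\}\ge1$$
samples with loss $-G\langle\mathbf u,\mathbf w\rangle$, and zero losses otherwise.

By the chain rule, the divergence of the transcript from its law on zero losses is the sum over $i$ of its divergences from the law with only user $i$ zeroed. It is thus at most $n\rho k^2\le d/32$. By Fano's inequality, $\mathbf u$ cannot be identified with probability above $1/2$. Since $\mathbf w^*=Gnk\mathbf u/(\mu K)$, we get
$$\alpha\ge(nk/K)^2/16\ge\min\{(n\omega)^2,\ P/128\}/16.$$
The assumed upper bound on $\alpha$ then forces $\alpha\ge cP$.

*Step 2: Normalization.* By Assumption 2, the users can be split into two parts of weight at least $1/4$ each. Let $\mathcal F'$ consist of the members of $\mathcal F$ that lie inside one part, and let $V'$ be its aggregation error. The protocol can be run on $\mathcal F'$ in $2T$ slots.

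We have $V'\ge V$ and $V'(2\chi)=0$. Giving the two parts orthogonal directions, with $\|\mathbf v_i\|=\omega_i$, shows that $V'(1)\ge1/16$. Let $s\ge1$ maximize $s^2V'(s)$, and put $v=V'(s)$ and $s'=\lceil s/2\rceil$. Then
$$H\le4s\sqrt v,\qquad V'(\lfloor s/2\rfloor)\le16v,\qquad s<2\chi.\tag{10}$$

Take vectors $\mathbf v_i$ that attain $V'(s)$. By (10), some $S_0\in\mathcal F'_{\lfloor s/2\rfloor}$ spans their sum up to squared distance $16v$. Project all the vectors orthogonally to the span of $\{\mathbf v_i:i\in S_0\}$. The new sum has squared norm in $[v,16v]$. Its squared distance from the new span of any $S\in\mathcal F'_{s'}$ is at least $v$, because $S\cup S_0\in\mathcal F'_s$.

After normalizing, we have a unit vector $\mathbf e$, vectors $\boldsymbol\beta_i$ of norm at most one, and numbers $\lambda_i\ge0$ such that
$$\mathbf e=\sum_i\lambda_i\boldsymbol\beta_i,\qquad\sum_i\frac{\lambda_i^2}{\omega_i}\le\frac1v,\qquad\operatorname{dist}\big(\mathbf e,\operatorname{span}\{\boldsymbol\beta_i:i\in S\}\big)\ge\frac14\quad(S\in\mathcal F'_{s'}).\tag{11}$$
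Write $\boldsymbol\beta_i=\gamma_i\mathbf e+\boldsymbol\beta_i^\perp$ with $\boldsymbol\beta_i^\perp\perp\mathbf e$. Then $\sum_i\lambda_i\gamma_i=1$ and $\sum_i\lambda_i\boldsymbol\beta_i^\perp=\mathbf 0$.

*Step 3: Secret sharing.* Let $D=\lceil Cn\kappa\ln(\kappa K)\rceil$, and let $\Phi$ be the standard normal distribution function. For a small absolute constant $\delta_0>0$, greedy selection gives a code $\mathcal C\subset\{\pm D^{-1/2}\}^D$ with
$$|\mathcal C|\ge2^{D-1}\Phi(4)^{D/2},\qquad|\langle\mathbf c,\mathbf c'\rangle|\le1-\delta_0\quad(\mathbf c\ne\mathbf c').$$
Indeed, each chosen word excludes only two Hamming balls of radius $\delta_0D/2$.

To share a uniform secret $\mathbf c\in\mathcal C$, draw a standard Gaussian $D\times n$ matrix $\boldsymbol\Gamma$ and give user $i$ the vector
$$\boldsymbol\xi_i=\gamma_i\mathbf c+\boldsymbol\Gamma\boldsymbol\beta_i^\perp/\sqrt D.$$
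Then $\sum_i\lambda_i\boldsymbol\xi_i=\mathbf c$.

Fix $S\in\mathcal F'_{s'}$. By (11), there is $\mathbf r\perp\mathbf e$ with $\|\mathbf r\|\le4$ such that $\mathbf e+\mathbf r$ is orthogonal to $\boldsymbol\beta_i$ for all $i\in S$. For these users,
$$\sqrt D\,\boldsymbol\xi_i=(\boldsymbol\Gamma-\sqrt D\,\mathbf c\,\mathbf r^\intercal)\boldsymbol\beta_i^\perp.$$
Given $\mathbf c$, the rows of the matrix in parentheses are independent with laws $\mathcal N(\pm\mathbf r,\mathbf I)$. The pointwise maximum of these two densities has integral $2\Phi(\|\mathbf r\|)$. So the probability of guessing $\mathbf c$ from the shares of $S$ is at most
$$(2\Phi(4))^D/|\mathcal C|\le2\Phi(4)^{D/2}=:\delta.\tag{12}$$

*Step 4: The losses.* Put
$$\varepsilon=\frac1{500},\quad\eta=\frac\varepsilon{\sqrt\kappa},\quad q=\Big\lceil\frac{\ln(1/\eta)}{\delta_0}\Big\rceil,\quad m=\Big\lfloor\frac{\varepsilon\sqrt{\kappa v}}{3q}\Big\rfloor,\quad M=2qm.$$
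If $m=0$, then (10) gives $H\sqrt\kappa\le C\chi\ln\kappa$, and (9) proves the theorem. Otherwise $M+1\le\varepsilon\sqrt{\kappa v}$. By (9) and (10), it then suffices to show that $2T>ms'$. Assume the contrary.

For each node $u\in\mathcal C^{a-1}$ with $a\le2m$, independently share a secret $\mathbf c(u)$, with shares $\boldsymbol\xi_i(u)$. Let $(\mathbf c_1,\dots,\mathbf c_{2m})$ be the path. For any sequence $(\mathbf c'_1,\dots,\mathbf c'_{2m})\in\mathcal C^{2m}$, define unit tensors
$$\mathbf t'_0=1,\qquad\mathbf t'_k=\mathbf t'_{k-1}\otimes\mathbf c'_{\lceil k/q\rceil}\quad(1\le k\le M).$$
Unprimed tensors refer to the path. Each secret is repeated $q$ times, so
$$|\langle\mathbf t_k,\mathbf t'_k\rangle|\le\eta\quad\text{if }\mathbf c'_a\ne\mathbf c_a\text{ for some }a\le k/q.\tag{13}$$

We next reduce the dimension. A scaled Gaussian matrix with $C(D+\ln(1/p))/\eta^2$ rows preserves within $\eta$ all inner products of unit vectors in a fixed subspace of dimension at most $2D$, except with probability $p$ [19]. Take a union bound over pairs of the at most $2^{2mD}$ subspaces $\mathbf t'_{k-1}\otimes\mathbb R^D$. This gives a fixed linear map $\mathbf E_k$ with at most $CmD/\eta^2$ rows that preserves within $\eta$ the inner products of all unit vectors in their union. Let $\mathbf E_0=1$.

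The model is $\mathbf w=(w_0,\mathbf w_1,\dots,\mathbf w_M)$, where block $k$ lies in the target space of $\mathbf E_k$. Its dimension is at most $C\kappa^2D\le d$. Any remaining coordinates are unused. Set
$$\varphi=\frac G{10}\sqrt{\frac{\omega v}M},\qquad z=\frac\varphi{\mu(M+1)}.$$

Let $\mathcal K_i$ be the set of $\mathbf w$ that satisfy
$$\big|\gamma_i\langle\mathbf w_{k-1},\mathbf E_{k-1}\mathbf t'_{k-1}\rangle-\langle\mathbf w_k,\mathbf E_k(\mathbf t'_{k-1}\otimes\boldsymbol\xi_i(u))\rangle\big|\le8\eta z\tag{14}$$
for all $k\in[M]$ and all sequences, where $u=(\mathbf c'_1,\dots,\mathbf c'_{\lceil k/q\rceil-1})$. Constraints with $\|\boldsymbol\xi_i(u)\|>3$ are omitted. The set $\mathcal K_i$ is closed and convex, contains $\mathbf 0$, and depends only on the shares of user $i$.

Every sample of user $i$ gets the loss
$$-\varphi w_0+\psi(\operatorname{dist}(\mathbf w,\mathcal K_i)),\qquad\psi(x)=\max_{0\le b\le G/2}\Big(bx-\frac{b^2}{2L}\Big).$$
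The second term is a Moreau envelope of $\frac G2\operatorname{dist}(\cdot,\mathcal K_i)$. It is convex, $L$-smooth and $G/2$-Lipschitz. Since $\varphi\le G/2$, Assumption 1 holds.

*Step 5: An accurate model reveals the path.* Call the instance *good* if $\|\boldsymbol\xi_i(u)\|\le3$ and $|\langle\boldsymbol\xi_i(u),\mathbf c(u)\rangle-\gamma_i|\le\eta$ for all users $i$ and all nodes $u$ on the path. By Gaussian tail bounds, this fails with probability at most $6mn\,e^{-D\eta^2/2}\le0.1$. Fix a good instance, and define $\mathbf w^\circ$ by $\mathbf w^\circ_k=z\mathbf E_k\mathbf t_k$.

At $\mathbf w^\circ$, the left side of (14) is at most
$$z\,|\langle\mathbf t_{k-1},\mathbf t'_{k-1}\rangle|\;\big|\gamma_i-\langle\mathbf c_{\lceil k/q\rceil},\boldsymbol\xi_i(u)\rangle\big|+4\eta z.$$
If $u$ is on the path, the two absolute values are at most $1$ and $\eta$. Otherwise they are at most $\eta$ and $4$, by (13). Hence $\mathbf w^\circ$ lies in every $\mathcal K_i$, and
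$$f(\mathbf w^\circ)=-\varphi z+\tfrac\mu2\|\mathbf w^\circ\|^2,\qquad\mu\|\mathbf w^\circ\|^2\le(1+\eta)\varphi z.\tag{15}$$

Let $A_{i,k}(\mathbf w)$ be the linear form inside the absolute value in (14) for the true path. Put
$$A_i=\lambda_i\sum_{k=1}^M\mu z(M+1-k)A_{i,k}.$$
Since $\sum_i\lambda_i\gamma_i=1$ and $\sum_i\lambda_i\boldsymbol\xi_i(u)=\mathbf c(u)$, summation by parts gives
$$\sum_iA_i(\mathbf w)=\varphi w_0-\mu\langle\mathbf w^\circ,\mathbf w\rangle.\tag{16}$$

On $\mathcal K_i$ we have $A_i\le8\eta M\lambda_i\varphi z$. The norm of $A_i$ is at most $5\lambda_i\varphi\sqrt M$, which is at most $\omega_iG/2$ by (11). Taking $b=5\lambda_i\varphi\sqrt M/\omega_i$ in the definition of $\psi$, we get
$$\omega_i\psi(\operatorname{dist}(\mathbf w,\mathcal K_i))\ge A_i(\mathbf w)-8\eta M\lambda_i\varphi z-\frac{25\lambda_i^2\varphi^2M}{2L\omega_i}.$$
Sum over $i$, and use (11), (15), (16) and $\sum_i\lambda_i\le v^{-1/2}$. This yields
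$$f(\mathbf w)-f(\mathbf w^\circ)\ge\frac\mu2\|\mathbf w-\mathbf w^\circ\|^2-\varphi z\Big(\eta+\frac{8\eta M}{\sqrt v}+\frac{25M(M+1)}{2\kappa v}\Big).$$
The last bracket is at most $2\varepsilon$.

Moreover, $\varepsilon\varphi z\ge\omega G^2/L\ge\alpha G^2/\mu$. Since $f(\mathbf w^*)\le f(\mathbf w^\circ)$, the guarantee (1) implies
$$\mathbb E\|\hat{\mathbf w}-\mathbf w^\circ\|^2\le6\varepsilon z^2(M+1).$$
For a uniform $k\in\{qm,\dots,M\}$, Markov's inequality gives $\|\hat{\mathbf w}_k-\mathbf w_k^\circ\|<z/2$, except with probability $48\varepsilon<0.1$.

By (13), a sequence with $\mathbf c'_m\ne\mathbf c_m$ has $\|\mathbf E_k\mathbf t_k-\mathbf E_k\mathbf t'_k\|^2\ge2-6\eta>1$. So the candidate $z\mathbf E_k\mathbf t'_k$ nearest to $\hat{\mathbf w}_k$ then has the correct $m$th secret. Averaging over instances and fixing the best $k$, we conclude that a function of the transcript equals $\mathbf c_m$ with probability at least $0.8$.

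*Step 6: The path cannot be found.* Divide the $2T$ slots into $m$ epochs of at most $s'$ slots. Let $Q_a$ be the law of the transcript of epoch $a$, given the past and the data. Let $\nu_a$ be the same law for zero losses. By group privacy and the chain rule, for every instance,
$$\sum_a\mathbb E\,\mathrm{KL}(Q_a\|\nu_a)\le K^2.$$

The negative part of a log-likelihood ratio has mean at most one. Hence
$$Q_a\big(\ln(dQ_a/d\nu_a)>B\big)\le\frac{\mathrm{KL}(Q_a\|\nu_a)+1}B.$$
Take $B=10(K^2+m)$, and replace each $Q_a$ by the measure $\min\{Q_a,e^B\nu_a\}$. This removes total mass at most $0.1$, so the success probability remains at least $0.7$.

Fix $S_1,\dots,S_m\in\mathcal F'_{s'}$. Keep only the runs in which, for each $a$, the set of users scheduled during epoch $a$ is $S_a$. The restricted law of epoch $a$ depends on the data only through the shares of $S_a$.

Condition on the tables beyond the first $m$. We are then in the setting of Lemma 2: player $a$ is epoch $a$, and its views are the shares of $S_a$ in table $a$. The bound (12) applies to these views. Summing over the at most $2^{nm}$ choices of the sets, the success probability is at most
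$$2^{nm}\,e\,m\lceil Bm\rceil\cdot2\Phi(4)^{D/2}<0.1$$
by the choice of $D$. This is a contradiction. ∎

### D. Proof of Theorem 2

*Lower bounds.* We have $H\ge\sqrt{V(0)}=1$. Let $s=\lceil\chi/\ell\rceil-1$. If $V(s)<\omega/2$, then (2) gives a $\boldsymbol\theta$ with $\Pr(\theta_i=0)<1/2$ for all $i$. The supports of $\lfloor\ell\rfloor$ independent copies then cover $[n]$ with positive probability. This contradicts $\ell s<\chi$, and proves the lower bound in (3).

Order the weights in a cell as $\omega_{(1)}\ge\omega_{(2)}\ge\cdots$. Give the first $j$ users orthogonal vectors of squared norm $\omega_{(j)}/j$, and give all other users zero. In $\lfloor j/(2R)\rfloor$ slots, at least half of these $j$ users are missed. Thus
$$H\ge\frac j{2R}\sqrt{\omega_{(j)}/2}.$$
Summing the resulting bounds on $\sqrt{\omega_{(j)}}/R$ over $j$ gives $h\le4\ell H$. The bounds on $\chi$ follow directly from the definition of $Q$.

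*Upper bounds.* Partition the users into groups $g$ of weights $W_g$. For $h_0\ge1$ and an integer $s\ge1$, put $p_g=\min\{1,s\sqrt{W_g}/h_0\}$.

Any collection of groups can be packed into at most $2\sum_gp_g+1$ bins, each of total probability at most one. Independently in each bin, select at most one group, choosing $g$ with probability $p_g$. Give the users of a selected group the weight $\theta_i=1/p_g$, and all other users the weight zero.

Groups with $p_g=1$ cause no error, and all others satisfy $W_g/p_g\le h_0^2/s^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big\|\sum_i(\theta_i-1)\mathbf v_i\Big\|^2\le\sum_{g:\,p_g<1}\frac{\|\sum_{i\in g}\mathbf v_i\|^2}{p_g}\le\frac{h_0^2}{s^2}\sum_i\frac{\|\mathbf v_i\|^2}{\omega_i}.$$
Suppose that, for every $s$, the selection fits into $as$ slots. Then $V(as)\le h_0^2/s^2$, and the monotonicity of $V$ gives $H\le2ah_0$.

For (3), take $\chi$ feasible groups and $h_0=\sqrt\chi\ge\sum_g\sqrt{W_g}$. There are at most $3s$ bins, so $a=3$. For the cellular bound, take single users as groups, form the bins within each cell, and let $h_0=h$. Each cell has at most $3sR$ bins, so $a=3Q$. ∎
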